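\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{A Short Proof of Agnostic Robust Learning Using ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust predictor must be correct on all $k$ perturbations of an example at once, while empirical risk minimization (ERM) controls only an average error. \citet{ABMS} showed that ERM is nevertheless enough: for any VC class, a majority vote over $O(\ln k/\eps^2)$ reweighted ERM calls has robust risk at most $2\OPT+\eps$. Their proof uses a zero-sum game, the minimax theorem, two VC-dimension bounds for composed classes, and the sharp uniform convergence theorem.

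We give a one-page proof that uses none of these and quotes only the Sauer--Shelah lemma. It applies to the same algorithm with the same number of rounds, and gives a smaller sample bound with explicit constants. We then show that the same argument yields robustness on $g$ groups simultaneously, with $O(\ln(gk)/\eps^2)$ ERM calls and no second layer of boosting.
\end{abstract}

\section{Introduction}

An adversary who perturbs inputs at test time wins as soon as one of the available perturbations is misclassified. In some applications the perturbations that matter form a short list. For patch attacks on images, \citet{Xiang} showed that it is enough to classify correctly polynomially many masked copies of each image. If some hypothesis is correct on all of these copies, ERM on the augmented training set finds one.

When no such hypothesis exists, one ERM call can do poorly, because it may spread a few mistakes over many examples. \citet{ABMS} proved that repeated calls, reweighted as in the algorithm of \citet{FMS}, overcome this. Their main theorem (Theorem~1 there) states that the majority vote of the returned hypotheses has robust risk at most twice the optimum plus $\eps$, for every class of finite VC dimension. We ask how little is needed to prove it.

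\paragraph{Our Contributions}
In Section~\ref{sec:main} we prove the theorem in full, using two observations. First, the benchmark is a single hypothesis, and that hypothesis is a candidate in every ERM call. Its robust loss therefore bounds the growth of the weights directly, and there is no game to solve. Second, the loss of a list of $T$ hypotheses on $2m$ examples is determined by $T$ labelings of at most $2mk$ points. Counting these labelings handles the vote, the perturbations and the benchmark together, so we never need the VC dimension of a derived class. The count also turns a product of two logarithms in the sample bound into their sum.

In Section~\ref{sec:groups} we consider the multi-group problem of \citet{ABMS}. Summing the potential of Section~\ref{sec:main} over the groups gives a single-loop algorithm with essentially the same proof.

\subsection{Related Work}

\paragraph{Robust Learning with an ERM Oracle}
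The algorithm we analyze, and the use of a product of per-example weights as a potential, are due to \citet{FMS}. The weighted form of this potential appears in the proof of Lemma~5 of \citet{ABMS}. The fractional loss in Section~\ref{sec:setup} is the one studied by \citet{FMS} for finite classes, and by \citet{AKM} for VC classes with a sample bound nearly linear in $k$. Comparing each ERM call with one fixed hypothesis is a familiar step. For instance, \citet{MSA} use it against an adversary who chooses a transformation before seeing the example.

\paragraph{Counting Arguments}
Our probabilistic tool is the double-sample argument of \citet{VC}, in its standard exponential-moment form. Counting lists of base hypotheses is classical in boosting \citep[Chapter~4]{SF}. For a single hypothesis, Sauer's lemma is applied to the perturbed points by \citet{AKM} and \citet{ABBDJ}. These tools are not new. Our contribution is to show that one joint count replaces the whole generalization analysis of \citet{ABMS}.

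\paragraph{Stronger Oracles}
\citet{Mon} and \citet{HS} recently obtained sample bounds independent of $k$, the latter with optimal agnostic rates and short proofs. Their bagging algorithms call a \emph{robust} ERM oracle. The theorem considered here concerns a different algorithm, which has only an ordinary ERM oracle.

\section{Setup and Notation}\label{sec:setup}

Let $\calY=\{-1,+1\}$, and let $\calH\subseteq\calY^{\calX}$ have VC dimension $d$, where $1\le d<\infty$. Each $x\in\calX$ has a nonempty set $\calU(x)\subseteq\calX$ of at most $k$ perturbations, where $k\ge2$. We make the usual measurability assumptions. For a distribution $\calD$ on $\calX\times\calY$, the robust risk and the benchmark are
\[
R(f)=\Pr_{(x,y)\sim\calD}\big[\exists z\in\calU(x): f(z)\ne y\big],
\qquad
\OPT_\calH=\inf_{h\in\calH}R(h).
\]
We use one loss function throughout. For a list $\bh=(h_1,\dots,h_T)\in\calH^T$, let
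\[
\ell_\bh(x,y)=\max_{z\in\calU(x)}\frac1T\sum_{t=1}^T\ind[h_t(z)\ne y]\in[0,1].
\]
Write $L_\calD(\bh)$ for its mean under $\calD$, and $L_S(\bh)$ for its mean over a sample $S=((x_i,y_i))_{i=1}^m$. We identify $h\in\calH$ with the list $(h,\dots,h)$, so that $L_\calD(h)=R(h)$. However ties are broken, a majority vote errs only if at least half of the voters err. Hence
\begin{equation}\label{eq:vote}
R(\MAJ(\bh))\le 2L_\calD(\bh).
\end{equation}

The Sauer--Shelah lemma \citep{Sauer,Shelah} states that $\calH$ induces at most $\sum_{j\le d}\binom nj$ labelings on any set of at most $n$ points. For every $\theta\in(0,1]$, this number satisfies
\begin{equation}\label{eq:sauer}
\sum_{j\le d}\binom nj\le\theta^{-d}(1+\theta)^n\le\theta^{-d}e^{n\theta}.
\end{equation}

\section{Robust Learning with an ERM Oracle}\label{sec:main}

We first recall the algorithm.\footnote{In the listing of \citet{ABMS}, the distribution for round $t+1$ is printed with $w_t$ in place of $w_{t+1}$. We use the current weights, as their analysis and the listing of \citet{AKM} do.} Ties in the ERM step may be broken arbitrarily.

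\begin{framed}
\noindent\textbf{Algorithm 1} \citep{FMS}\\
\textbf{Input:} a sample $S$, a step size $\eta>0$, and a number of rounds $T$.\\
Set $w_1(i,z)=1$ for all $i\in[m]$ and $z\in\calU(x_i)$. For $t=1,\dots,T$:
\begin{enumerate}
\item Define the total weight of example $i$, and the weighted error of $h$ on it, by
\[
W_t(i)=\sum_{z\in\calU(x_i)}w_t(i,z),\qquad
e_{t,i}(h)=\sum_{z\in\calU(x_i)}\frac{w_t(i,z)}{W_t(i)}\,\ind[h(z)\ne y_i].
\]
\item Call ERM to obtain $h_t\in\calH$ minimizing $\frac1m\sum_{i}e_{t,i}(h)$.
\item Set $w_{t+1}(i,z)=\big(1+\eta\ind[h_t(z)\ne y_i]\big)\,w_t(i,z)$.
\end{enumerate}
\textbf{Output:} $\MAJ(\hat\bh)$, where $\hat\bh=(h_1,\dots,h_T)$.
\end{framed}

\begin{thm}\label{thm:main}
Let $\eps,\delta\in(0,1)$, $\eta=\eps/4$, $T=\lceil 32\ln k/\eps^2\rceil$, and
\begin{equation}\label{eq:m}
m\ge\frac{256}{\eps^2}\left(dT\ln\frac{512kT}{\eps^2}+\ln\frac2\delta\right).
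\end{equation}
For every distribution $\calD$, with probability at least $1-\delta$ over $S\sim\calD^m$, the output of Algorithm~1 satisfies
\[
R(\MAJ(\hat\bh))\le2\OPT_\calH+\eps .
\]
\end{thm}

\begin{rem}
This contains Theorem~1 of \citet{ABMS}. The right side of \eqref{eq:m} and their sample bound are, respectively,
\[
O\left(\frac{d\ln k}{\eps^4}\cdot\ln\frac k\eps+\frac{\ln(1/\delta)}{\eps^2}\right)
\qquad\text{and}\qquad
O\left(\frac{d\ln k}{\eps^4}\cdot\Lambda\ln k+\frac{\ln(1/\delta)}{\eps^2}\right),
\]
where $\Lambda=\ln(\eps^{-2}\ln k)$, read as usual to be at least $1$. We have $\ln(1/\eps)\le\Lambda$: this is clear for $\eps\ge1/e$, and otherwise it follows from $\eps<\ln k$. Thus $\ln(k/\eps)\le\ln k+\Lambda\le3\Lambda\ln k$.
\end{rem}

\subsection{Comparison with the earlier proof}

Besides \eqref{eq:vote}, the proof of \citet{ABMS} has six components:
\begin{enumerate}
\item a lemma comparing the empirical optimum with the value of a game over mixed strategies;
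\item the guarantee of \citet{FMS} for that game, derived from a potential argument and the minimax theorem;
\item the bound $O(dT\ln T)$ on the VC dimension of majority votes \citep{BEHW};
\item the bound of \citet{AKM} on the VC dimension of a robust loss class, which costs a further factor $\ln k$;
\item uniform convergence with $O((v+\ln(1/\delta))/\eps^2)$ samples for classes of VC dimension $v$;
\item a separate concentration bound for the empirical optimum.
\end{enumerate}
The fifth is the sharp form of the VC theorem, whose standard proof uses chaining \citep[see][]{Tal}. With the elementary form in its place, this route loses a factor $\ln(1/\eps)$ and misses the stated bound.

Lemma~\ref{lem:train} below replaces the first two components, keeping only the potential. Lemma~\ref{lem:gen} replaces the other four. It applies Sauer's lemma once, so the logarithms of $T$, $k$ and $1/\eps$ add instead of multiplying. This is why a plain union bound is enough.

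\subsection{Proof of Theorem~\ref{thm:main}}

Both lemmas use the parameters of the theorem.

\begin{lem}[Training]\label{lem:train}
For every sample $S$ and every $h\in\calH$, we have $L_S(\hat\bh)\le L_S(h)+\eps/4$.
\end{lem}

\begin{proof}
Let $V_t=\prod_iW_t(i)^{1/m}$, so that $V_1\le k$. Step~3 multiplies $W_t(i)$ by $1+\eta e_{t,i}(h_t)$. By the AM--GM inequality, the choice of $h_t$, and the bound $e_{t,i}(h)\le\ell_h(x_i,y_i)$,
\[
\frac{V_{t+1}}{V_t}\le1+\frac\eta m\sum_ie_{t,i}(h_t)\le1+\frac\eta m\sum_ie_{t,i}(h)\le1+\eta L_S(h).
\]
The sum $W_{T+1}(i)$ is at least its largest term, which is $(1+\eta)^{T\ell_{\hat\bh}(x_i,y_i)}$. Therefore
\begin{equation}\label{eq:sandwich}
(1+\eta)^{TL_S(\hat\bh)}\le V_{T+1}\le k\,e^{\eta TL_S(h)}.
\end{equation}
Take logarithms and divide by $\eta T$. Since $\ln(1+\eta)\ge\eta-\eta^2/2$ and $L_S(\hat\bh)\le1$,
\[
L_S(\hat\bh)-L_S(h)\le\frac\eta2+\frac{\ln k}{\eta T}\le\frac\eps8+\frac\eps8.\qedhere
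\]
\end{proof}

\begin{lem}[Generalization]\label{lem:gen}
Let $\Delta=\sup_{\bh\in\calH^T}|L_\calD(\bh)-L_S(\bh)|$. Then $\Pr[\Delta>\eps/8]\le\delta$.
\end{lem}

\begin{proof}
Put $\alpha=\eps/8$ and $\theta=\alpha^2/(8kT)$. Draw an independent copy $S'=((x_i',y_i'))_{i=1}^m$ of $S$, and let
\[
a_i(\bh)=\ell_\bh(x_i',y_i')-\ell_\bh(x_i,y_i)\in[-1,1].
\]
Given $S$ and $S'$, the vector $a(\bh)$ depends only on how the $T$ members of $\bh$ label at most $2mk$ perturbed points. By \eqref{eq:sauer}, the number of such vectors is at most
\[
N=\big(\theta^{-d}e^{2mk\theta}\big)^T=\theta^{-dT}e^{m\alpha^2/4}.
\]
With independent uniform signs $\sigma_1,\dots,\sigma_m$,
\[
\E\cosh(\alpha m\Delta)
\le\E\max_\bh\cosh\Big(\alpha\sum_ia_i(\bh)\Big)
=\E\max_\bh\cosh\Big(\alpha\sum_i\sigma_ia_i(\bh)\Big)
\le Ne^{m\alpha^2/2}.
\]
The first step is Jensen's inequality over $S'$. The second holds because exchanging the $i$th examples of $S$ and $S'$ negates $a_i$ and preserves the joint distribution. For the third, fix $S$ and $S'$, bound the maximum by the sum over the distinct vectors $a$, and use $\E_\sigma\cosh(\alpha\sum_i\sigma_ia_i)=\prod_i\cosh(\alpha a_i)\le e^{m\alpha^2/2}$. Markov's inequality and \eqref{eq:m} now give
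\[
\Pr[\Delta>\alpha]\le\frac{Ne^{m\alpha^2/2}}{\cosh(m\alpha^2)}
\le2\theta^{-dT}e^{-m\alpha^2/4}
=2\Big(\frac{512kT}{\eps^2}\Big)^{dT}e^{-m\eps^2/256}\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$ we have $\Delta\le\eps/8$. In that case, for every $h\in\calH$,
\[
L_\calD(\hat\bh)\le L_S(\hat\bh)+\frac\eps8\le L_S(h)+\frac{3\eps}8\le R(h)+\frac\eps2 .
\]
Take the infimum over $h$ and apply \eqref{eq:vote}.
\end{proof}

\begin{rem}
The original statement leaves $\eta$ unspecified, and its exact value is unimportant. Any $\eta\in[\eps/8,\eps/2]$, including the customary $\sqrt{(\ln k)/T}$, gives $5\eps/16$ in Lemma~\ref{lem:train}. Taking $\alpha=3\eps/32$ then proves the theorem with different constants in \eqref{eq:m}.
\end{rem}

\section{Multi-robustness on a collection of groups}\label{sec:groups}

Let $G_1,\dots,G_g$ be groups that cover $\calX$ and may overlap. Write $\mu_j=\Pr_\calD[x\in G_j]>0$ and $I_j=\{i:x_i\in G_j\}$. Let $R_j$ and $L_{\calD,j}$ denote $R$ and $L_\calD$ conditioned on $x\in G_j$. Let $L_{S,j}$ be the mean loss over $I_j$, taken to be $0$ if $I_j$ is empty. The benchmark is
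\[
\OPT^S_{\max}=\min_{h\in\calH}\max_{j\in[g]}L_{S,j}(h).
\]

\subsection{Comparison with the two-layer algorithm}

\citet{ABMS} run Algorithm~1 inside a second boosting loop over the groups and return a majority of majorities. This takes $O(\ln g\ln k/\eps^4)$ ERM calls, and their sample bound scales as $\eps^{-6}$. Their analysis charges a factor $2$ for the outer vote but omits it for the inner one. Appendix~\ref{app:example} shows that the nested vote can in fact exceed $2(\OPT^S_{\max}+\eps)$ on the training set. We therefore prove the factor-$2$ guarantee of their Theorems~10 and~13 for a different algorithm, which votes only once.

\subsection{A single loop achieving multi-robustness}

\begin{framed}
\noindent\textbf{Algorithm 2.} Run Algorithm~1, but in Step~2 let $h_t\in\calH$ minimize
\[
\sum_{j}\frac{V_{t,j}}{|I_j|}\sum_{i\in I_j}e_{t,i}(h),
\qquad\text{where}\quad V_{t,j}=\prod_{i\in I_j}W_t(i)^{1/|I_j|}.
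\]
\end{framed}

Sums over $j$ omit groups with $I_j=\emptyset$. Each round is still one weighted ERM call, prediction does not use group membership, and $g=1$ recovers Algorithm~1. The potential below is a nested soft maximum, similar to those used to smooth sequential games \citep{HGPS}.

\begin{thm}\label{thm:groups}
Let $\eps,\delta\in(0,1)$, and run Algorithm~2 with $\eta=\eps/4$ and $T=\lceil32\ln(gk)/\eps^2\rceil$.
\begin{enumerate}
\item[(a)] For every $S$ and $j$, we have $L_{S,j}(\hat\bh)\le\OPT^S_{\max}+\eps/4$. Hence $\MAJ(\hat\bh)$ has empirical robust loss at most $2\OPT^S_{\max}+\eps/2$ on every group.
\item[(b)] Suppose $m$ satisfies \eqref{eq:m} with this $T$ and with $\delta/(2g)$ in place of $\delta$. With probability at least $1-\delta$,
\[
R_j(\MAJ(\hat\bh))\le2\OPT^S_{\max}+\eps/\mu_j\qquad\text{for all }j\in[g].
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\Phi_t=\sum_jV_{t,j}$, so that $\Phi_1\le gk$. Apply AM--GM within each group, and compare $h_t$ with a hypothesis attaining $\OPT^S_{\max}$:
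\[
\Phi_{t+1}\le\Phi_t+\eta\sum_j\frac{V_{t,j}}{|I_j|}\sum_{i\in I_j}e_{t,i}(h_t)\le\big(1+\eta\,\OPT^S_{\max}\big)\Phi_t .
\]
As in \eqref{eq:sandwich}, whenever $I_j\neq\emptyset$ we obtain
\[
(1+\eta)^{TL_{S,j}(\hat\bh)}\le V_{T+1,j}\le\Phi_{T+1}\le gk\,e^{\eta T\,\OPT^S_{\max}}.
\]
Taking logarithms as in Lemma~\ref{lem:train} proves the claim.

(b) The proof of Lemma~\ref{lem:gen} uses only that the loss lies in $[0,1]$ and depends on $\bh$ through its values on $\calU(x)$. It therefore applies to each of the $2g$ losses $\ind[x\in G_j]\,\ell_\bh(x,y)$ and $\ind[x\in G_j]$. Put $\hat\mu_j=|I_j|/m$. By a union bound, with probability at least $1-\delta$, for all $j$ and $\bh$,
\[
\mu_j\big|L_{\calD,j}(\bh)-L_{S,j}(\bh)\big|
\le\big|\mu_jL_{\calD,j}(\bh)-\hat\mu_jL_{S,j}(\bh)\big|+|\hat\mu_j-\mu_j|\le\frac\eps4 .
\]
Now use (a), and apply \eqref{eq:vote} to the conditional distribution on $G_j$:
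\[
R_j(\MAJ(\hat\bh))\le2\OPT^S_{\max}+\frac\eps2+\frac{\eps}{2\mu_j}\le2\OPT^S_{\max}+\frac\eps{\mu_j}.\qedhere
\]
\end{proof}

\section{Conclusion}

The $2\OPT_\calH+\eps$ guarantee for robust learning with an ERM oracle follows from one bound on a geometric mean and one count of labelings. The same two steps handle many groups, at the price of replacing $\ln k$ by $\ln(gk)$ in the number of rounds. We do not claim that the resulting $\eps^{-4}$ sample bound is optimal.

\appendix
\section{Supplementary Material: An Example for the Nested Vote}\label{app:example}

This example explains the change of algorithm in Section~\ref{sec:groups}. No proof above depends on it.

The two-layer algorithm of \citet{ABMS} keeps a distribution $P$ over the groups, initially uniform. Each outer round runs Algorithm~1 with weight $P_j/|I_j|$, in place of $1/m$, on each example of group $j$. It then multiplies each $P_j$ by a fixed positive, strictly increasing function of the inner vote's robust loss on group $j$, and renormalizes.

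Let $\calH=\{f_{r,s}:r,s\in[3]\}$, let all labels be $+1$, and let ERM break ties lexicographically. There are three disjoint groups of $47$ examples each. Group $j$ consists of:
\begin{itemize}
\item for each $(p,q)\in[3]^2$, five examples with $\calU(x)=\{x\}$, on which $f_{r,s}$ errs exactly when $r\ne p$ and $s\ne q$;
\item one example with $\calU(x)=\{x\}$, on which $f_{r,s}$ errs exactly when $r=j$;
\item one example with $\calU(x)=\{z_1,z_2,z_3\}$, where $f_{r,s}$ errs on $z_s$ only.
\end{itemize}
The robust loss of $f_{r,s}$ on group $j$ is $(21+\ind[r=j])/47$, so $\OPT^S_{\max}=22/47$.

Suppose both loops run for at least five rounds, as they do with the prescribed parameters. A sequence of that length cycling through $1,2,3$ takes each value less than half of the time. In an inner round, $f_{r,s}$ has weighted error $(20+P_r+\pi_s)/47$, where $\pi_s$ is the normalized weight of $z_s$, which is the same in all groups. So within an inner loop $r$ stays fixed and $s$ cycles through $1,2,3$. The inner vote errs on the examples of type $(p,q)$ exactly when $p\ne r$, and its robust loss on group $j$ is $(30+\ind[r=j])/47$.

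The outer update thus raises $P_r$ by a fixed factor relative to the other two weights, so $r$ also cycles through $1,2,3$. Consequently the outer vote errs on all $45$ examples of the first kind in each group.

For $\eps<1/94$, every inner vote has loss at least $30/47>\OPT^S_{\max}+\eps$ on each group, and the nested vote has loss at least $45/47>2(\OPT^S_{\max}+\eps)$. Hence the training-set bounds in Lemma~6 and Theorems~8 and~10 of \citet{ABMS} do not hold as stated for these votes. Their Theorem~1 is unaffected.

\end{document}
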